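# OPTIMALITY OF AIC AND TIC FOR AUTOREGRESSIONS WITH HEAVY-TAILED INNOVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study order selection for a stationary autoregression of infinite order with absolutely summable coefficients, when orders up to $n^{1-\delta}$ are fitted to $n$ observations. The innovations are i.i.d., centred and in the domain of attraction of the normal law, so their variance may be infinite. Efficiency is meant in probability, for the scale-free form of Shibata's independent-realization loss. Within this class, we show that AIC is efficient for every transfer function if and only if $H(x)=\mathrm E\min(\varepsilon^2,x)$ satisfies $H(x^2)/H(x)\to1$. In particular, a finite variance is enough for Shibata's optimality theorem. For the whole class we find the sharp lower bound for the loss, which can be smaller than Shibata's, and prove that TIC (Takeuchi's Information Criterion) and cross validation attain it.

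*Keywords*

Autoregression, model selection, information criterion, cross validation, infinite variance.

## 1. INTRODUCTION

The order of a fitted autoregression determines two errors. One comes from the lags which are omitted, and the other from the coefficients which are estimated. AIC charges $1/n$ for the estimation error of each coefficient, whatever the distribution of the innovations. In this paper we ask for which distributions that charge is right, and what can be done when it is not.

Our starting point is Theorem 6.1 of Shibata [13], first proved in [12]. For Gaussian innovations and a maximal order $o(n^{1/2})$, it gives a lower bound for the prediction error of any selection and shows that AIC attains it. A remark in [13] replaces normality by sixteen moments and a stronger condition on the coefficients. Karagrigoriou [6] treated non-Gaussian innovations, and Lee and Karagrigoriou [8] reduced the requirement to four moments. Ing and Wei [4] proved efficiency for predicting the same realization. Jirak and Köstenberger [5] allowed dependent innovations, with more than eight moments. These last two papers keep the maximal order below $n^{1/2}$.

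For independent innovations we obtain three results, all with maximal order up to $n^{1-\delta}$.

1. Shibata's theorem holds under a finite variance, and even under the weaker condition $H(x^2)/H(x)\to1$.
2. Within the domain of attraction of the normal law, this condition is necessary for AIC to be efficient for every transfer function.
3. Throughout that domain there is a sharp lower bound, and TIC [14] and cross validation attain it.

The third result is an autoregressive version of the expectation, expressed in Section 5.2 of [13], that TIC remains optimal when a wrong distributional shape spoils AIC.

Some related facts are known. Davis and Resnick [2] found that, at fixed lags, the normalization of sample correlations in this domain is governed by the truncated second moment of a product of two innovations. The same idea underlies our bound, with a truncation that depends on the order. Knight [7] proved that AIC is consistent for finite order autoregressions whose innovations are attracted to a non-normal stable law. Andrews [1] showed that cross validation stays optimal in heteroskedastic regression. We do not treat non-normal stable limits, dependent innovations, or same-realization prediction.

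The theorems are stated in Section 2. Sections 3 and 4 prepare the proofs, which are completed in Section 5.

## 2. CRITERIA AND THEIR OPTIMALITY

### 2.1. Assumptions

Let $z_1,\dots,z_n$ be observed from the stationary process
$$A(B)z_t=\varepsilon_t,\qquad A(w)=1+a_1w+a_2w^2+\cdots,$$
where $B$ is the backward shift. We use the following assumptions.

**A1.** $\sum|a_j|<\infty$, $A(w)\neq0$ for $|w|\le1$, and $A$ is not a polynomial.

**A2.** The $\varepsilon_t$ are i.i.d., nondegenerate and of mean zero, and $H(x)=\mathrm E\min(\varepsilon^2,x)$ is slowly varying at infinity.

**A3.** The maximal order $P=P_n$ tends to infinity, and for some $\delta>0$ we have $P\le n^{1-\delta}$ for large $n$.

Slow variation of $H$ is equivalent to attraction to the normal law. By Wiener's lemma, $\psi=1/A$ has absolutely summable coefficients, and $z_t=\sum_j\psi_j\varepsilon_{t-j}$. We identify a power series with its coefficient sequence, and write $\|\cdot\|$ and $\|\cdot\|_1$ for the $\ell^2$ and $\ell^1$ norms.

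Sums over $t$ run over $P<t\le n$, and $N=n-P$. For $1\le p\le P$, let $\hat A_p$ minimize $\sum_t(A_p(B)z_t)^2$ over polynomials $A_p$ of degree at most $p$ with $A_p(0)=1$. Let $\hat\varepsilon_t(p)$ be the residuals, $\hat\sigma^2(p)=N^{-1}\sum_t\hat\varepsilon_t(p)^2$, and $\ell_t(p)$ the diagonal elements of the hat matrix. Apart from additive constants, $\mathrm{AIC}_\alpha$ and TIC of [13, Section 6.1] are
$$\mathrm{AIC}_\alpha(p)=N\log\hat\sigma^2(p)+\alpha p,$$
$$\mathrm{TIC}(p)=N\log\hat\sigma^2(p)+\frac{\sum_t\hat\varepsilon_t(p)^4}{N\hat\sigma^4(p)}+\frac{2\sum_t\hat\varepsilon_t(p)^2\ell_t(p)}{\hat\sigma^2(p)}.$$
AIC means $\mathrm{AIC}_2$. Leaving out one regression equation at a time gives
$$\mathrm{CV}(p)=\sum_t\hat\varepsilon_t(p)^2/(1-\ell_t(p))^2 .$$
By Lemma 3.2 these quantities are well defined with probability tending to one. Otherwise they may be defined arbitrarily.

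The loss and the squared bias are
$$L_n(p)=\|\hat A_p\psi-1\|^2,\qquad b_p=\min_{A_p}\|A_p\psi-1\|^2 .$$
If $\sigma^2=\mathrm E\varepsilon^2<\infty$, then $\sigma^2L_n(p)$ is exactly the loss $\|\hat a(p)-a\|_c^2$ of [13]. In general, $L_n(p)$ is the integrated relative squared error of the estimated transfer function.

A criterion is called *efficient* if its minimizer $\hat p$ over $1\le p\le P$ satisfies
$$L_n(\hat p)\big/\min_pL_n(p)\to1\quad\text{in probability}.$$
We use Shibata's bound in the form given in [12], which in our units is asymptotic to $\min_p(b_p+p/n)$. No claim is made about the expectation of the loss.

### 2.2. Optimality

For large $n$ let $c_n$ be the positive root of $c=nH(c)$, and put
$$e=\varepsilon/\sqrt{c_n},\qquad X=\min(e^2,1).$$
Thus $n\mathrm EX=1$. With $X'$ an independent copy of $X$, let $v(p)=v_n(p)$ be the positive root of
$$v=np\,\mathrm E\min(XX',v).\tag{2.1}$$
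This root depends on the law of $\varepsilon$ but not on $A$. Put
$$r_p=b_p+v(p),\qquad r^*=\min_{1\le p\le P}r_p .$$

**Theorem 2.1**

*Assume A1 to A3. Then $\min_pL_n(p)/r^*\to1$ in probability. In particular, every selection $\tilde p$ from $1\le p\le P$ satisfies $\mathrm P\{L_n(\tilde p)\ge(1-\theta)r^*\}\to1$ for each $\theta>0$. Both TIC and CV are efficient, and so attain this bound.*

For AIC the decisive condition is
$$H(x^2)/H(x)\to1\qquad(x\to\infty).\tag{C}$$

**Theorem 2.2**

*Assume A1 to A3 and (C). Then $r^*\sim\min_{1\le p\le P}(b_p+p/n)$, and AIC is efficient.*

**Theorem 2.3**

*Assume A2 and let $\alpha>0$. Then $\mathrm{AIC}_\alpha$ is efficient for all $A$ and $P_n$ satisfying A1 and A3 if and only if $\alpha=2$ and (C) holds. If (C) fails, then for every given $P_n$ satisfying A3 there is an $A$ satisfying A1 for which AIC is not efficient.*

**Example 2.1**

Condition (C) holds whenever the variance is finite. It also holds if $\mathrm P(\varepsilon^2>x)\sim1/(x\log x)$, in which case the variance is infinite and $H(x)\sim\log\log x$.

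**Example 2.2**

For Student's law with two degrees of freedom, $H(x)\sim\log x$, so A2 holds and (C) fails. Under the probability measure $nX\,d\mathrm P$, the variable $-\log X/\log n$ is asymptotically uniform on $[0,1]$. By (2.1), $nv(p)/p$ is the mean of $\min\{1,v(p)/(XX')\}$ under the product of two such measures. If $\log p/\log n\to\gamma<1$, then $v(p)=n^{\gamma-1+o(1)}$ by Lemma 3.1(a), and hence
$$v(p)\sim\Big\{1-\tfrac12(1-\gamma)^2\Big\}\frac pn .$$
The cost of a coefficient therefore depends on how many are fitted. If $\log b_p\sim-\beta p$ with $\beta>0$, and $P/\log n\to\infty$, then $r^*\sim\log n/(2\beta n)$. TIC then attains one half of Shibata's bound.

The proofs rest on one observation. The estimation error need not be close to $p/n$, but it is uniformly approximated by a random quantity $D_p$, and the penalty of TIC estimates that same quantity.

## 3. TRUNCATED MOMENTS AND SAMPLE COVARIANCES

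We assume A1 to A3 and take $n$ large. Constants $C$ depend only on $A$ and the law of $\varepsilon$. Relations involving $o_p$ or $O_p$ are uniform over $1\le p\le P$.

### 3.1. Truncated moments

Put $X_\lambda=\min(e^2,\lambda)$ and $G_\lambda(x)=\mathrm E\min(X_\lambda X_\lambda',x)$.

**Lemma 3.1**

*There are $k_0$ and $\eta_n\to0$ such that the following hold for $1\le p\le k\le P$, with $v=v(k)$.*

(a) *$kn^{-1-\eta_n}\le v\le k/n$ and $k/p\le v(k)/v(p)\le(k/p)^2$.*

(b) *$k\,\mathrm E\min(e^2,v)\le v$. If $k\ge k_0$, then $c_nv\ge c_k$ and $\mathrm E(\sum_{j=1}^ke_j^2)^{1/2}\le2\sqrt v$.*

(c) *For $\lambda\ge n^{-1/2}$, both $n\mathrm EX_\lambda$ and $nkG_\lambda(\lambda v)/v$ lie between $1$ and $\lambda^{\eta_n}$.*

(d) *For $\lambda\ge1$,*
$$n\mathrm E|e|1\{e^2>\lambda\}\le\eta_n\lambda^{-1/4},\qquad nk\,\mathrm E\sqrt{X_\lambda X_\lambda'}\,1\{X_\lambda X_\lambda'>\lambda v\}\le\eta_n\lambda^{-1/4}\sqrt v .$$

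*Proof.* Let $Y\ge0$ and $M(x)=\mathrm E\min(Y,x)$. Suppose that $x\mathrm P(Y>x)\le\kappa M(x)$ for $x\ge x_0$, where $\kappa\le1/4$. Since $M'(x)=\mathrm P(Y>x)$ almost everywhere, integration gives, for $x\ge x_0$ and $\lambda\ge1$,
$$M(\lambda x)\le\lambda^\kappa M(x),\qquad \mathrm E\sqrt Y1\{Y>x\}\le3\kappa M(x)/\sqrt x .\tag{3.1}$$

By A2, $\kappa(y)=\sup_{x\ge y}x\mathrm P(\varepsilon^2>x)/H(x)$ tends to zero, and $c_n=n^{1+o(1)}$. For $Y=e^2$ we may take $\kappa=\kappa(c_nx_0)$. For $Y=X_\lambda X_\lambda'$, conditioning on $X_\lambda'$ gives
$$\mathrm P(Y>x)\le2\mathrm P\{X_\lambda>\max(\sqrt x,x/X_\lambda')\}\le2\kappa(c_n\sqrt x)\,\mathrm E\min(Y/x,1).$$
So we may take $\kappa=2\kappa(c_n\sqrt{x_0})$ for every $\lambda$. This is a uniform version of Maller's result on products [9].

Choose $a>0$ with $q=\mathrm P(\varepsilon^2>a)>0$. Then $v\ge nkq^2\min(a^2/c_n^2,v)$, which forces $v\ge nkq^2a^2/c_n^2$. Also $v\le nk(\mathrm EX)^2=k/n$. Hence (3.1) applies to the products with $x_0=n^{-1/2}v(1)$ and $\kappa=o(1)$. Since $v(\cdot)$ is increasing and
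$$v(k)/v(p)=(k/p)\,G_1(v(k))/G_1(v(p)),$$
part (a) follows.

The inequality $\min(XX',v)\ge X'\min(X,v)$ and (2.1) give the first claim of (b). It says $kH(c_nv)\le c_nv$, so $c_nv\ge c_k$. Choose $k_0$ with $\kappa(c_{k_0})\le1/4$. Truncation at $e_j^2=v$ and (3.1) give the last claim of (b).

For (c), note that $\mathrm E\min(X_\lambda y,x)=y\,\mathrm E\min(e^2,\lambda,x/y)$. By (3.1), changing the level of one factor from $1$ to $\lambda$ multiplies this by a number between $1$ and $\lambda^{o(1)}$. Do this for each factor, and then change $v$ to $\lambda v$. Part (d) follows from (c) and the second inequality of (3.1), after enlarging $\eta_n$. ∎

The same bounds give $c_{n+1}/c_n\to1$, $n\mathrm P(e^2>y)\to0$ for fixed $y>0$, and $n\mathrm P(e^2>y)\le o(1)y^{-3/4}$ uniformly for $y\ge1$. Therefore
$$n\mathrm EX^2\to0,\qquad n\mathrm E|e|^{4/3}1\{e^2>1\}\to0.\tag{3.2}$$
*Splitting at level* $\lambda\ge1$ will mean writing $e=e^\circ+(e-e^\circ)$, where $e^\circ$ is $e1\{e^2\le\lambda\}$ minus its mean. Then
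$$n\mathrm E(e^\circ)^2\le\lambda^{\eta_n},\qquad n\mathrm E|e-e^\circ|\le\lambda^{-1/4}.\tag{3.3}$$

### 3.2. Sample covariances

Let $V_p$ be the span of $w\psi,\dots,w^p\psi$. Choose orthonormal $\phi_1,\phi_2,\dots$ so that the first $p$ span $V_p$, and put $\Pi_py=\sum_{l\le p}\langle\phi_l,y\rangle\phi_l$. As $\phi_l\in\ell^1$, this is also defined for random sequences $y$ with bounded first absolute moments.

Multiplication by $\psi$ is bounded and boundedly invertible on $\ell^2$. Consequently
$$C^{-1}\sum_{j=1}^p\langle w^j\psi,y\rangle^2\le\|\Pi_py\|^2\le C\sum_{j=1}^p\langle w^j\psi,y\rangle^2,\tag{3.4}$$
$$\|\Pi_py\|\le C\sum_{i\ge0}|\psi_i|\Big(\sum_{j=1}^py_{i+j}^2\Big)^{1/2}.\tag{3.5}$$
Taking sines and cosines for $y$ gives
$$\sum_{l\le p}|\phi_l(w)|^2\le Cp\qquad(|w|=1).\tag{3.6}$$

Put $u_p=(I-\Pi_p)(\psi-1)$, so that $b_p=\|u_p\|^2$. By A1, $b_p$ is positive and decreases to zero. Thus $r^*\to0$, and a minimizer $p^*$ of $r_p$ tends to infinity. We also use
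$$\bar u=-\psi\sum_{j>P}a_jw^j\in\psi-1+V_P .$$
Clearly $\|\bar u\|_1\le C$. Also $\|\bar u\|^2\le C\sum_{j>P}a_j^2\le Cb_P$, since $\sum_{j>P}a_j^2\le\|A_P-A\|^2$ for every $A_P$.

Finally, write
$$\mathbf e_t=(e_{t-j})_{j\ge1},\qquad e_t[x]=\langle x,\mathbf e_t\rangle,\qquad Q(x,y)=\sum_te_t[x]e_t[y],$$
$$g_t(p)=\|\Pi_p\mathbf e_t\|^2,\qquad \zeta_t=e_t[\bar u].$$

**Lemma 3.2**

(a) *Uniformly in $x,y\in V_P$,*
$$Q(x,y)-\langle x,y\rangle=o_p(1)\|x\|\|y\|,\qquad Q(x,\bar u)-\langle x,\bar u\rangle=o_p(1)\|x\|(\sqrt{b_P}+n^{-1}).$$

(b) *$\sum_te_t^2-1$, $\max_te_t^2$, $\max_tg_t(P)$ and $\sum_t\zeta_t^2$ are $o_p(1)$.*

(c) *$\sum_t\{\zeta_t^2g_t(P)+\zeta_t^2e_t^2+\zeta_t^6\}=o_p(b_P+n^{-2})$.*

*Proof.* We expand the quadratic expressions, and treat products $e_se_{s'}$ with $s\ne s'$ separately from squares.

*Products.* For nonrandom matrices $M_{ss'}$ with at most $n$ rows, in either the operator or the Frobenius norm,
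$$\mathrm E\Big\|\sum_{s\ne s'}M_{ss'}e_se_{s'}\Big\|\le n^{-1+o(1)}\Big(\sum\|M_{ss'}\|^2\Big)^{1/2}+n^{-9}\sum\|M_{ss'}\|.\tag{3.7}$$
To prove this, split at level $n^{40}$. Replacing $e$ by $e^\circ$ costs at most the last term. For the Schatten norm of order $2\le q<\infty$, matrix martingale differences satisfy
$$\mathrm E\Big\|\sum Z_s\Big\|_{S_q}^2\le C_q\sum\mathrm E\|Z_s\|_{S_q}^2,$$
with $C_q$ independent of the dimension [10, 15]. Apply this twice to each of the sums over $s>s'$ and $s<s'$. For $q=2$ we get the Frobenius case. The operator case follows because $\|M\|\le\|M\|_{S_q}\le n^{1/q}\|M\|$ and $q$ is arbitrary.

In the basis $w^j\psi$, the product part of $Q$ on $V_P$ is $\sum_{l,l'}\psi_l\psi_{l'}M^{ll'}$, where
$$M^{ll'}_{jj'}=1\{l+j\ne l'+j'\}\sum_te_{t-l-j}e_{t-l'-j'}.$$
In $M^{ll'}$, the coefficient of an ordered pair $e_se_{s'}$ is a zero-one matrix supported on one diagonal. It vanishes for all but $2nP$ pairs. Hence the expected operator norm is at most $n^{o(1)}\sqrt{P/n}=o(1)$, uniformly in $l,l'$.

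Next write
$$\zeta_te_t[w^j\psi]=O_{tj}+\sum_l\psi_l\bar u_{l+j}e_{t-l-j}^2,\qquad1\le j\le P,\tag{3.8}$$
where $O_{tj}=\sum_{s\ne s'}\bar u_{t-s}\psi_{t-j-s'}e_se_{s'}$. Consider the array $(O_{tj})$ and the vector $(\sum_tO_{tj})_j$. For each of them, the squared coefficients sum to at most $CnP\|\bar u\|^2$, by Young's inequality in the second case. The absolute coefficients sum to at most $CnP$. By (3.7), both have Euclidean norm $o_p(\sqrt{b_P}+n^{-1})$.

*Squares.* For $m\ge0$ put
$$Y_m=\frac Pn+\max_I\Big|\sum_{s\in I}e_s^2-\frac{|I|}n\Big|,$$
where $I$ ranges over integer intervals in $[-(m+2)n,(1-m)n]$. The $Y_m$ are identically distributed. Doob's inequality for the variables $\min(e_s^2,1)-1/n$, together with (3.2), gives $\mathrm EY_m^{2/3}\to0$. The same is then true of $\bar Y_m=\{Y_m(Y_m+4)\}^{1/2}$, which bounds $(\sum e_s^4)^{1/2}$ over that range of $s$.

Let $\beta_m=\sum_{|l-mn|\le n}|\psi_l|$, and let $\alpha_m$ be the norm of the restriction of $\bar u/\|\bar u\|$ to $(mn,(m+2)n]$. Then $\sum\beta_m\le C$ and $\sum\alpha_m^2\le2$. For $x\in V_P$, the restriction of $x$ to $(mn,(m+1)n]$ has norm at most $C\beta_m\|x\|$.

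The squares contribute $\sum_ix_iy_i(\sum_te_{t-i}^2-1)$ to $Q(x,y)-\langle x,y\rangle$. In the two cases of (a), this is bounded by
$$C\|x\|\|y\|\sum\beta_m^2Y_m\qquad\text{and}\qquad C\|x\|\|\bar u\|\sum\alpha_m\beta_mY_m .$$
By Minkowski's inequality, the last array in (3.8) has Euclidean norm at most $\|\bar u\|\sum\alpha_m\beta_m\bar Y_m$. The moments of order $2/3$ of these three series tend to zero, because $\sum\beta_m^{4/3}\le C$ and
$$\sum(\alpha_m\beta_m)^{2/3}\le\Big(\sum\alpha_m^2\Big)^{1/3}\Big(\sum\beta_m\Big)^{2/3}\le C .$$
This proves (a) and, by (3.4), the first part of (c). The first two claims of (b) follow from $Y_0=o_p(1)$. The third follows from $\max_tg_t(P)^{1/2}\le C\sum\beta_mY_m^{1/2}$, a consequence of (3.5).

*The remaining terms.* Splitting at level $\lambda$ gives
$$\mathrm E\sum_t(\zeta_t^\circ)^2\le\lambda^{\eta_n}\|\bar u\|^2,\qquad \mathrm E\sum_t|\zeta_t-\zeta_t^\circ|\le C\lambda^{-1/4}.$$
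With $\lambda=\|\bar u\|^{-2}$ we obtain $\sum\zeta_t^2=O_p(b_P^{1/2})$, and so $\sum\zeta_t^6=O_p(b_P^{3/2})$. With $\lambda=n^8$, independence of $e_t$ and $\zeta_t^\circ$ gives
$$\sum_t\min(e_t^2,1)\zeta_t^2=O_p(n^{-1+o(1)}b_P+n^{-4}).$$
Since $\max_te_t^2=o_p(1)$, the proof is complete. ∎

## 4. THE ERROR DUE TO ESTIMATION

Define
$$D_p=\sum_te_t^2g_t(p),\qquad R_p=b_p+D_p .$$
In this section $f$ is a Borel function with $|f(x)|\le|x|$, and $\bar f=f-\mathrm Ef(e)$. The main case is $f(x)=x$. Another choice will handle the fourth-moment term of TIC.

### 4.1. Truncation of products

A kernel $h(x,y)$ is called *centred* if $\mathrm Eh(x,e)=\mathrm Eh(e,y)=0$ for all $x,y$. Centring a kernel in both arguments is the usual Hoeffding projection.

**Lemma 4.1**

*Let $k_0\le k\le P$, $\lambda\ge1$, $v=v(k)$ and $\omega=4\lambda v/k$. There is a bounded centred kernel $h$ with*
$$\mathrm Eh(e,e')^2\le\omega/n,\qquad \sup_x\mathrm Eh(x,e)^2\le\omega,\qquad\sup_y\mathrm Eh(e,y)^2\le\omega,\tag{4.1}$$
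*such that $\mathbf h_t=(h(e_t,e_{t-j}))_{j\ge1}$ and $\mathbf d_t=\bar f(e_t)\mathbf e_t-\mathbf h_t$ satisfy*
$$\mathrm E\Big\|\sum_t\Pi_k\mathbf d_t\Big\|+\mathrm E\Big(\sum_t\|\Pi_k\mathbf d_t\|^2\Big)^{1/2}\le C\eta_n\lambda^{-1/4}\sqrt v .\tag{4.2}$$
*The same bound holds for the projection $\Pi_k^0$ on the coordinates $1,\dots,k$.*

*Proof.* Let $h$ be obtained by centring
$$h_0(x,y)=f(x)y\,1\{x^2\le\lambda,\ y^2\le\lambda,\ x^2y^2\le\lambda v\}.$$
We have $\mathrm Eh_0^2\le G_\lambda(\lambda v)$ and $h_0^2\le\lambda\min(x^2,y^2,v)$. So (4.1) follows from Lemma 3.1(b) and (c).

The kernel $\bar f(x)y-h(x,y)$ is the sum of the centred versions $d_1,d_2,d_3$ of
$$f(x)1\{x^2>\lambda\}\,y,\qquad f(x)1\{x^2\le\lambda\}\,y1\{y^2>\lambda\},$$
$$f(x)y\,1\{x^2\le\lambda,\ y^2\le\lambda,\ x^2y^2>\lambda v\}.$$
By (3.5), it suffices to consider the $N\times k$ arrays $(d_m(e_t,e_{t-i-j}))_{t,j}$, uniformly in $i\ge0$. We must bound their Frobenius norms and the norms of their vectors of column sums.

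Cut the first array into rows, the second into diagonals on which $t-j$ is constant, and the third into single entries. Each piece has at most one entry in each column, so the two norms agree on it. There are at most $n$ rows and $n$ diagonals. By independence and Lemma 3.1(b), each has expected norm at most $8\sqrt v\,\mathrm E|e|1\{e^2>\lambda\}$. There are at most $nk$ single entries, each with absolute mean at most $4\mathrm E\sqrt{X_\lambda X_\lambda'}1\{X_\lambda X_\lambda'>\lambda v\}$. Lemma 3.1(d) now gives (4.2). The case of $\Pi_k^0$ is the case $\psi=1$ of this argument. ∎

The variables $h(e_t,e_{t-j})$ are orthogonal for distinct pairs $(t,j)$. The next lemma controls sums of their products.

**Lemma 4.2**

*For this kernel, put $U_p=\sum_{P<s<t\le n}\langle\Pi_p\mathbf h_t,\Pi_p\mathbf h_s\rangle$. Then*
$$\mathrm E(U_q-U_p)^2\le C(q-p)\omega^2\qquad(0\le p<q\le k).$$

*Proof.* Let $(\pi_{ij})$ be the matrix of $\Pi_q-\Pi_p$. It is absolutely summable, and $\sum\pi_{ij}^2=q-p$. The difference $U_q-U_p$ is the sum over $t$ of the martingale differences
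$$\sum_{P<s<t}\ \sum_{i,j\ge1}\pi_{ij}\,h(e_t,e_{t-i})\,h(e_s,e_{s-j}).$$
We show that each has second moment at most $C(q-p)\omega^2/n$.

Consider first the terms in which $t-i$, $s$ and $s-j$ are distinct. Two such terms are orthogonal unless these indices form the same set, and each set arises at most three times. The second moment of their sum is at most $3n(q-p)(\omega/n)^2$.

There remain the two cases $t-i=s$ and $t-i=s-j$. In either case the product has the form $h(e_t,e_a)h^*(e_a,e_b)$, where $a=t-i$, the indices $t,a,b$ are distinct, and $h^*$ is $h$ or its transpose. Subtract from it $m(e_t,e_b)$, where
$$m(x,y)=\mathrm Eh(x,e)h^*(e,y).$$
The result is centred in all three variables, and its second moment is at most $\omega^2/n$ by (4.1). Within each case, distinct pairs $(i,j)$ give distinct sets $\{a,b\}$. These terms are therefore orthogonal, and contribute at most $(q-p)\omega^2/n$.

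The variables $m(e_t,e_b)$ are orthogonal in $b$, and $\mathrm Em^2\le(\omega/n)^2$ by the Cauchy–Schwarz inequality. It remains to show that their squared coefficients sum to at most $Cn(q-p)$.

In the first case, the coefficient is a sum of at most $n$ entries $\pi_{ij}$ with $i+j=t-b$, and the Cauchy–Schwarz inequality suffices. In the second case it is $\sum_j\pi_{j+t-b,j}$. This is a Fourier coefficient of $\sum_{p<l\le q}|\phi_l|^2$, a function with mean $q-p$ which is bounded by $Cn$ in view of (3.6). Parseval's identity gives the bound. ∎

### 4.2. The size of $D_p$

**Lemma 4.3**

(a) *If $k=k_n\to\infty$ and $k\le P$, then $D_k/v(k)\to1$ in probability.*

(b) *For every $\eta>0$, $\max_pp^{-\eta}r_p/R_p=O_p(1)$. In particular, $P/n^2=o_p(\min_pR_p)$.*

(c) *$\min_pR_p/r^*\to1$ in probability.*

*Proof.* Write $v=v(k)$. Let $\mathcal S$ be a set of pairs $(t,s)$ with $P<t\le n$ and $1\le t-s\le k$. Let $\chi_t$ be i.i.d. Bernoulli variables with mean $\pi$, independent of the innovations. For $n^{-1/2}\le\lambda\le1$ put
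$$F_\lambda=\sum_{(t,s)\in\mathcal S}\chi_t\chi_s\min(X_{\lambda,t}X_{\lambda,s},\lambda v),\qquad X_{\lambda,t}=\min(e_t^2,\lambda).$$
Each term is at most $\lambda v$. By Lemma 3.1(b), its conditional mean given the variables at one of its indices is at most $\lambda v/k$. Each term shares an index with at most $4k$ others. Hence
$$\mathrm EF_\lambda=\pi^2|\mathcal S|G_\lambda(\lambda v),\qquad \operatorname{Var}F_\lambda\le5\lambda v\,\mathrm EF_\lambda .\tag{4.3}$$

(a) Take all pairs and $\pi=1$. For fixed $\lambda$, we have $F_\lambda\le F_1$, and both means are asymptotic to $v$ by Lemma 3.1(c). Thus $\limsup\mathrm E|F_1/v-1|\le\sqrt{5\lambda}$. Since $\lambda$ is arbitrary, $F_1/v\to1$ in probability. By Lemma 3.1(d), $F_1$ equals
$$D^0=\sum_te_t^2\|\Pi_k^0\mathbf e_t\|^2$$
with probability tending to one.

Since $w^j(1+u_{k-j})\in V_k$ for $1\le j\le k$, the Hilbert–Schmidt norm satisfies
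$$\|\Pi_k-\Pi_k^0\|_{HS}^2=2\sum_{j=1}^k\|(I-\Pi_k)w^j\|^2\le2\sum_{j=0}^{k-1}b_j=o(k).$$
Apply Lemma 4.1 with $f(x)=x$ and $\lambda=1$. Orthogonality gives $\mathrm E\sum_t\|(\Pi_k-\Pi_k^0)\mathbf h_t\|^2=o(v)$. Together with (4.2), this shows that $\sqrt{D_k}-\sqrt{D^0}=o_p(\sqrt v)$.

(b) There is $\pi\in(0,1)$ such that
$$\mathrm P(|\varepsilon+a|>\pi y)\ge\pi\mathrm P(|\varepsilon|>y)\qquad\text{for all real }a\text{ and }y\ge0.\tag{4.4}$$
Indeed, the left side is at least $\frac12\mathrm P(|\varepsilon-\varepsilon'|>2\pi y)$. For large $y$, use $\mathrm P(|\varepsilon-\varepsilon'|>y/2)\ge\frac12\mathrm P(|\varepsilon|>y)$. For bounded $y$, use nondegeneracy.

Let $Z_t=|e_t|$ for even $t$, and $Z_t=|z_t|/\sqrt{c_n}$ for odd $t$. By (4.4), the conditional law of $Z_t$ given the past stochastically dominates the law of $\pi\chi_t|e_t|$. By successive conditioning, $(Z_1,\dots,Z_n)$ stochastically dominates an i.i.d. vector with that marginal law.

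Let $\mathcal S$ consist of the pairs with $t$ even and $s$ odd, so that $|\mathcal S|\ge nk/5$. By (3.4), $D_k\ge C^{-1}\sum_{\mathcal S}Z_t^2Z_s^2$. Thus $D_k$ stochastically dominates $C^{-1}F_\lambda$. Taking $\lambda=k^{-1/2}$ in (4.3) and Lemma 3.1(c), Chebyshev's inequality gives
$$\mathrm P\{D_k<C^{-1}k^{-\eta}v(k)\}\le Ck^{-1/4}$$
for all $k\le P$ and large $n$.

Sum this over the powers of two $k\ge K$, where $K$ is a large power of two. Monotonicity of $D_p$ and Lemma 3.1(a) show that $r_p\le Cp^\eta R_p$ for all $p\ge K$, except with probability $CK^{-1/4}$. For $p<K$ we have $r_p/R_p\le1+v(p)/b_p\to1$. The last claim of (b) follows by taking $\eta=1$ and using $r_p\ge pn^{-1-\eta_n}$ and A3.

(c) Along every nonrandom sequence $k\le P$,
$$\min(D_k,2r^*)-\min(v(k),2r^*)=o_p(r^*).\tag{4.5}$$
By passing to subsequences, we may assume that $k\to\infty$ or that $k$ is bounded. The first case is (a). In the second, compare with $k'=\lfloor\sqrt{p^*}\rfloor$, for which (a) applies and $v(k')\le r^*/\sqrt{p^*}$.

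For any fixed $m$, divide $\{1,\dots,P\}$ into at most $2m+1$ intervals on which the second term of (4.5) varies by at most $r^*/m$. Both terms are monotone in $k$. Applying (4.5) at the endpoints therefore shows that it holds uniformly in $k$. This implies (c). ∎

### 4.3. Uniform approximation

Put
$$\rho_f(x)=\sum_t\bar f(e_t)e_t[x],\qquad \xi_p^f=\sum_t\bar f(e_t)\Pi_p\mathbf e_t .$$
Then $\rho_f(x)=\langle\xi_p^f,x\rangle$ for $x\in V_p$. We omit $f$ when $f(x)=x$.

**Lemma 4.4**

*Uniformly in $p$,*
$$\|\xi_p^f\|=\Big\{\sum_t\bar f(e_t)^2g_t(p)\Big\}^{1/2}+o_p(\sqrt{R_p}),\tag{4.6}$$
$$\rho_f(u_p-u_{p^*})=o_p(R_p).\tag{4.7}$$

*Proof.* We use the Rademacher–Menshov inequality in the following form [11]. If $S_0=0$ and $\mathrm E(S_q-S_p)^2\le\sum_{p<l\le q}\gamma_l$ for all $p<q\le k$, with $\gamma_l\ge0$, then
$$\mathrm E\max_{p\le k}S_p^2\le(\log_22k)^2\sum_{l\le k}\gamma_l .$$
For each $k\ge k_0$, apply Lemma 4.1 with $\lambda=k^{1/4}$. Then $\omega=4k^{-3/4}v(k)$.

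Let $E_p$ be the absolute error in (4.6). Lemma 4.2 gives
$$\mathrm E\max_{p\le k}|U_p|\le Ck^{-1/4}\log(2k)\,v(k).$$
Now $\|\sum_t\Pi_p\mathbf h_t\|^2-\sum_t\|\Pi_p\mathbf h_t\|^2=2U_p$, and $\|\Pi_py\|\le\|\Pi_ky\|$ for $p\le k$. So (4.2) yields
$$\mathrm E\max_{p\le k}E_p\le Ck^{-1/16}\sqrt{v(k)}.$$
For fixed $K\ge k_0$, summing over the distinct values $k=\min(2^i,P)\ge K$ gives
$$\mathrm E\max_{p\ge K}\,p^{1/32}E_p/\sqrt{v(p)}\le CK^{-1/32}.$$
By Lemma 4.3(b), $p^{-1/32}\sqrt{v(p)}=O_p(\sqrt{R_p})$. For $p\le K$ we have $E_p=o_p(1)$ and $R_p\ge b_K>0$. Letting $K$ grow proves (4.6).

For (4.7), define for $i\ge1$
$$J_i=\{p\le P:r_p\le2^ir^*\},\qquad k_i=\max J_i,\qquad M_i=\max_{p\in J_i}|\rho_f(u_p-u_{p^*})|.$$
Note that $p^*\in J_i$. For $p\in J_i$,
$$u_p-u_{k_i}=\sum_{p<l\le k_i}\langle\psi-1,\phi_l\rangle\phi_l$$
has squared norm at most $2^ir^*$. The variables $\sum_t\langle\phi_l,\mathbf h_t\rangle$ are orthogonal, with variance at most $\omega$. Apply the maximal inequality, starting from $\min J_i$, together with (4.2) for $k=k_i$. We obtain
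$$\mathrm EM_i\le Ck_i^{-1/16}\{2^ir^*v(k_i)\}^{1/2}.$$
By Lemma 3.1(a), $v(k_i)/(2^ir^*)\le\min(1,k_i^22^{-i})$. The square root of this ratio is therefore at most $k_i^{1/64}2^{-i/128}$.

If $J_i$ is the first set containing $p$, then $r_p\ge2^{i-1}r^*$. Lemma 4.3(b) with $\eta=1/64$ now gives
$$\max_p\frac{|\rho_f(u_p-u_{p^*})|}{R_p}\le O_p(1)\sum_{i\ge1}\frac{k_i^{1/64}M_i}{2^ir^*}.$$
The expectation of the sum is at most $C(p^*)^{-1/32}$, which tends to zero. ∎

## 5. COMPARISON OF CRITERIA

### 5.1. Proof of Theorem 2.1

*The loss.* Write
$$\Delta_p=\hat A_p\psi-1=u_p+x_p=\bar u+y_p,\qquad x_p\in V_p,\quad y_p\in V_P .$$
Then $L_n(p)=b_p+\|x_p\|^2$ and $\|y_p\|^2\le CL_n(p)$. The normal equations are $\langle\xi_p,x\rangle+Q(\Delta_p,x)=0$ for $x\in V_p$. By Lemma 3.2(a),
$$\|x_p+\xi_p\|\le o_p(1)(\sqrt{b_p}+\|x_p\|+n^{-1}).$$
Lemmas 4.3(b) and 4.4 therefore give
$$x_p=-\xi_p+o_p(\sqrt{R_p}),\qquad\|\xi_p\|^2=D_p+o_p(R_p),\qquad L_n(p)=R_p\{1+o_p(1)\}.\tag{5.1}$$
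With Lemma 4.3(c), this proves the first assertion. We also record that $D_P=o_p(1)$ and $R_p=O_p(1)$.

*The residual sum of squares.* The scaled residuals are
$$\hat e_t=\hat\varepsilon_t(p)/\sqrt{c_n}=\tilde e_t+e_t[y_p],\qquad\tilde e_t=e_t+\zeta_t .$$
Put $T_p=\sum_t\hat e_t^2$. By Lemma 3.2(a),
$$T_p=\sum_t\tilde e_t^2+2\rho(y_p)+\|\Delta_p\|^2-\|\bar u\|^2+o_p(R_p).$$
Insert the decomposition
$$y_p=(u_{p^*}-\bar u)+(u_p-u_{p^*})+x_p,\tag{5.2}$$
and use (4.7) and (5.1). This gives
$$T_p=T_*+b_p-D_p+o_p(R_p),\tag{5.3}$$
where $T_*=\sum_t\tilde e_t^2-\|\bar u\|^2+2\rho(u_{p^*}-\bar u)$ does not depend on $p$. Lemma 3.2(b) and $\|\xi_P\|=o_p(1)$ show that $T_*=1+o_p(1)$.

*The penalty.* By Lemma 3.2(a),
$$\ell_t(p)=\sup_{0\ne x\in V_p}\frac{e_t[x]^2}{Q(x,x)}=g_t(p)\{1+o_p(1)\},$$
uniformly in $t$ and $p$. By the triangle inequality and Lemma 3.2,
$$\Big|\Big\{\sum_t\hat e_t^2g_t(p)\Big\}^{1/2}-\sqrt{D_p}\Big|\le\Big\{\sum_t\zeta_t^2g_t(P)\Big\}^{1/2}+\Big\{Q(y_p,y_p)\max_tg_t(P)\Big\}^{1/2}=o_p(\sqrt{R_p}).$$
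Hence
$$\sum_t\hat e_t^2\ell_t(p)=D_p+o_p(R_p),\qquad\max_t\ell_t(p)=o_p(1).\tag{5.4}$$
It follows that $\mathrm{CV}(p)/c_n=T_*+R_p+o_p(R_p)$. By (5.1), CV is efficient.

*The fourth-moment term.* Both $\max_t|\tilde e_t|$ and $\max_t|e_t[y_p]|$ are $o_p(1)$. Lemma 3.2(b) and (c) give $\sum_t(\tilde e_t^3-e_t^3)^2=o_p(R_p)$. Expanding the fourth power, we find
$$\sum_t\hat e_t^4=\sum_t\tilde e_t^4+4\sum_te_t^3e_t[y_p]+o_p(R_p).$$

Take $f(x)=x\min(x^2,1)$, for which $|\mathrm Ef(e)|\le2/n$. With probability tending to one, the last sum equals
$$\rho_f(y_p)+\mathrm Ef(e)\sum_te_t[y_p].$$
Splitting at level $1$ and using (3.5) gives $\|\sum_t\Pi_P\mathbf e_t\|=O_p(\sqrt P)$. The second term is thus $O_p(\sqrt P/n)\|y_p\|$, which is $o_p(R_p)$ by Lemma 4.3(b). Moreover,
$$\sum_t\bar f(e_t)^2g_t(p)\le2D_p\max_te_t^4+8n^{-2}\sum_{l\le p}Q(\phi_l,\phi_l)=o_p(R_p).$$
So $\rho_f(x_p)=o_p(R_p)$ by (4.6). Now (5.2) and (4.7) show that
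$$\sum_t\hat e_t^4=K_*+o_p(R_p),$$
with $K_*$ independent of $p$. Since $\sum_t\hat e_t^4\le T_p\max_t\hat e_t^2=o_p(1)$, we have $K_*=o_p(1)$. By (5.3),
$$T_p^{-2}\sum_t\hat e_t^4=K_*/T_*^2+o_p(R_p).\tag{5.5}$$

*The criteria.* Let "const" denote a random quantity which does not depend on $p$. By (5.3) to (5.5), both $\mathrm{TIC}(p)/N$ and $\mathrm{AIC}_\alpha(p)/N$ equal $\text{const}+\log(1+b_p)+o_p(1)$. Their minimizers therefore satisfy $b_{\hat p}=o_p(1)$. Expanding the logarithm gives
$$\mathrm{TIC}(p)/N=\text{const}+R_p+o_p(R_p)+O_p(b_p^2),\tag{5.6}$$
$$\mathrm{AIC}_\alpha(p)/N=\text{const}+b_p-D_p+\alpha p/N+o_p(R_p)+O_p(b_p^2).\tag{5.7}$$
At $\hat p$, and at a minimizer of $R_p$, the last term is $o_p(R_p)$. Comparing these two orders in (5.6), and using (5.1), proves that TIC is efficient. ∎

### 5.2. Proof of Theorem 2.2

It suffices to prove that, under (C),
$$\max_{p\le P}|nD_p/p-1|=o_p(1).\tag{5.8}$$
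Indeed, (5.7) with $\alpha=2$ then has the form (5.6), and the assertion about $r^*$ follows from Lemma 4.3(c).

For arbitrary functions $f,g$ with $f(e)$ and $g(e)$ integrable, define
$$\mathcal D_p(f,g)=\Big\{\frac np\sum_tf(e_t)^2\,\big\|\Pi_p(g(e_{t-j}))_{j\ge1}\big\|^2\Big\}^{1/2}.$$
This is a seminorm in each argument. We claim that
$$\mathrm E\max_p\mathcal D_p(f,g)\le C\min\big\{n(\mathrm Ef^2\,\mathrm Eg^2)^{1/2},\ n^3\,\mathrm E|f|\,\mathrm E|g|\big\}.\tag{5.9}$$
The second bound follows directly from (3.5) and the triangle inequality. For the first, fix $i\ge0$ and put
$$W=\max_p\frac1p\sum_{j=1}^p\sum_tf(e_t)^2g(e_{t-i-j})^2 .$$

We use the decoupling inequality of [3]. For finitely many independent variables $e_t$, an independent copy $(e_t')$, and functions $F_{ts}$ with values in a Banach space,
$$\mathrm P\Big\{\Big\|\sum_{t\ne s}F_{ts}(e_t,e_s)\Big\|\ge x\Big\}\le C\,\mathrm P\Big\{C\Big\|\sum_{t\ne s}F_{ts}(e_t,e_s')\Big\|\ge x\Big\},$$
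where $C$ is universal. Apply it to $W$, with the maximum norm.

Given $(e_t)$, the sequence $j\mapsto\sum_tf(e_t)^2g(e'_{t-i-j})^2$ is nonnegative and stationary. By the maximal ergodic inequality, the probability that any of its running averages exceeds $x$ is at most its mean divided by $x$. Therefore
$$\mathrm P(W>x)\le Cn\,\mathrm Ef^2\,\mathrm Eg^2/x,$$
and so $\mathrm E\sqrt W\le C(n\mathrm Ef^2\mathrm Eg^2)^{1/2}$. With (3.5), this proves (5.9).

Now write $e=f_1(e)+f_2(e)+f_3(e)$. Here $f_1(e)$ is $e1\{\varepsilon^2\le n^{1/4}\}$ minus its mean, and $f_3(e)=e1\{e^2>n^{16}\}$. The subtracted mean is $o(n^{-1/2})$, because $\mathrm E\varepsilon=0$ and $c_n\ge n/C$.

Condition (C) implies $H(n^{1/4})\sim H(n^{16}c_n)$. Also $\mathrm E\varepsilon^21\{\varepsilon^2\le x\}\sim H(x)$. Consequently
$$n\mathrm Ef_1^2\to1,\qquad \mathrm Ef_1^4\le Cn^{-7/4},\qquad n\mathrm Ef_2^2\to0,\qquad\mathrm E|f_3|\le n^{-5}.$$
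By (5.9), $(nD_p/p)^{1/2}=\mathcal D_p(f_1,f_1)+o_p(1)$ uniformly in $p$.

With $Y_{tl}=\sum_j\phi_{l,j}f_1(e_{t-j})$, we have
$$\mathcal D_p(f_1,f_1)^2=\frac1p\sum_{l\le p}n\sum_tf_1(e_t)^2Y_{tl}^2 .$$
Its mean is $nN(\mathrm Ef_1^2)^2$, which tends to one. Since $\mathrm EY_{tl}^4\le Cn^{-7/4}$, the martingale sum $n\sum_t\{f_1(e_t)^2-\mathrm Ef_1^2\}Y_{tl}^2$ has variance at most $Cn^{-1/2}$.

Next, $\sum_tY_{tl}^2$ is a nonnegative quadratic form in independent centred variables. Its matrix has trace $N$ and diagonal entries at most one. By (3.6), its operator norm is at most $CP$. The variance of the form is therefore at most
$$CNP(\mathrm Ef_1^2)^2+N\mathrm Ef_1^4\le C(P/n+n^{-3/4}).$$
Thus $\operatorname{Var}\{\mathcal D_p(f_1,f_1)^2\}\le C(n^{-1/2}+n^{-\delta})$ for every $p$.

Given $\theta>0$, choose $O(\log n)$ orders such that every $p\le P$ lies between two of them, possibly equal, whose ratio is at most $1+\theta$. Chebyshev's inequality gives uniform convergence on this grid. Since $p\mathcal D_p(f_1,f_1)^2$ increases with $p$ and $\theta$ is arbitrary, (5.8) follows. ∎

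### 5.3. Proof of Theorem 2.3

Sufficiency is Theorem 2.2. For necessity put $\tau_n(k)=nv_n(k)/k$, which lies in $(0,1]$.

*Step 1.* Fix $P_n$ satisfying A3, and suppose that $\mathrm{AIC}_\alpha$ is efficient for every $A$ satisfying A1. We show that
$$\tau_n(k_n)\to\alpha/2\qquad\text{whenever }k_n\to\infty,\ k_n\le P_n .\tag{5.10}$$

If not, there are sample sizes $n_i$ and corresponding orders $k_i\to\infty$ with $\tau_{n_i}(k_i)\to\tau\ne\alpha/2$. Put $\gamma_i=k_i/n_i$ and $\theta=|\tau-\alpha/2|/4$. Pass to a subsequence for which $k_i$ is strictly increasing, $k_{i-1}/k_i\to0$, $\gamma_{i+1}/\gamma_i\to0$, and $\sum\sqrt{\gamma_i}$ is as small as we wish. Define
$$A(w)=1+\sum_i(\alpha\gamma_i/2)^{1/2}w^{k_i}.$$
Then A1 holds, and $|A|$ is as close to one as we wish on the unit disc. The same is therefore true of $b_p/\sum_{j>p}a_j^2$, uniformly in $p$.

Take $n=n_i$, and measure $b_p$, $D_p$, $R_p$ and $S_p=b_p-D_p+\alpha p/N$ in units of $\gamma_i$. For large $i$, the construction and Lemma 4.3(a) give
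$$b_p\ge\alpha/2-\theta\quad(p<k_i),\qquad b_{k_{i-1}}\le\alpha/2+\theta,\qquad b_{k_i}=o(1),$$
$$D_{k_{i-1}}=o_p(1),\qquad D_{k_i}=\tau+o_p(1).$$
Compare $\hat p$ with $k_i$ and $k_{i-1}$. Efficiency, and then (5.7), imply
$$R_{\hat p}\le\min(\tau,\alpha/2+\theta)+o_p(1),\qquad S_{\hat p}\le\min(\alpha-\tau,\alpha/2+\theta)+o_p(1).\tag{5.11}$$

If $\tau<\alpha/2$, the first inequality forces $\hat p\ge k_i$ with probability tending to one. Then
$$S_{\hat p}\ge\alpha-R_{\hat p}\ge\alpha-\tau-o_p(1).$$
If $\tau>\alpha/2$, it forces $\hat p<k_i$ with probability tending to one. Then
$$S_{\hat p}\ge2b_{\hat p}-R_{\hat p}\ge\alpha/2-3\theta-o_p(1).$$
Each case contradicts the second inequality of (5.11). This proves (5.10), and in particular $\alpha\le2$.

*Step 2.* Take $k_n=\min(P_n,\lfloor\sqrt n\rfloor)$, so that $v_n(k_n)\le n^{-1/2}$. The elementary inequality
$$\min(XX',n^{-1/2})\le XX'-(X-n^{-1/4})_+(X'-n^{-1/4})_+$$
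and (2.1) give
$$\tau_n(k_n)\le1-\{1-H(c_nn^{-1/4})/H(c_n)\}^2 .$$
Since $c_n=n^{1+o(1)}$ and $c_{n+1}/c_n\to1$, it follows from (5.10) that
$$\liminf_{x\to\infty}H(x^{4/5})/H(x)\ge1-\sqrt{1-\alpha/2}>0 .\tag{5.12}$$
If $\alpha=2$, the ratio tends to one, and iteration gives (C). Only the given sequence $P_n$ has been used, so the last assertion of the theorem is proved.

*Step 3.* Suppose finally that $\alpha<2$ and that efficiency holds for all admissible $A$ and $P_n$. Lemma 3.1(b) gives $\tau_n(k)\ge H(c_k)/H(c_n)$. Take $k_n=P_n=\lfloor n^{1-\delta}\rfloor$, with $\delta$ arbitrarily small. Then (5.10) shows that
$$\limsup_{x\to\infty}H(x^\beta)/H(x)\le\alpha/2\qquad\text{for every }0<\beta<1 .$$
Apply this $m$ times, with $\beta^m=4/5$. We obtain $\limsup H(x^{4/5})/H(x)\le(\alpha/2)^m$ for every $m$, which contradicts (5.12). ∎

## 6. REFERENCES

[1] Andrews, D. W. K., Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors, *J. Econometrics*, Vol. 47, pp. 359-377, 1991.

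[2] Davis, R. and S. Resnick, More limit theory for the sample correlation function of moving averages, *Stochastic Process. Appl.*, Vol. 20, pp. 257-279, 1985.

[3] de la Peña, V. H. and S. J. Montgomery-Smith, Decoupling inequalities for the tail probabilities of multivariate U-statistics, *Ann. Probab.*, Vol. 23, pp. 806-816, 1995.

[4] Ing, C.-K. and C.-Z. Wei, Order selection for same-realization predictions in autoregressive processes, *Ann. Statist.*, Vol. 33, pp. 2423-2474, 2005.

[5] Jirak, M. and G. Köstenberger, Sharp oracle inequalities and universality of the AIC and FPE, arXiv:2406.13513, 2024.

[6] Karagrigoriou, A., Asymptotic efficiency of the order selection of a nongaussian AR process, *Statist. Sinica*, Vol. 7, pp. 407-423, 1997.

[7] Knight, K., Consistency of Akaike's information criterion for infinite variance autoregressive processes, *Ann. Statist.*, Vol. 17, pp. 824-840, 1989.

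[8] Lee, S. and A. Karagrigoriou, An asymptotically optimal selection of the order of a linear process, *Sankhyā*, Vol. A 63, pp. 93-106, 2001.

[9] Maller, R. A., A theorem on products of random variables, with application to regression, *Austral. J. Statist.*, Vol. 23, pp. 177-185, 1981.

[10] Pisier, G., Martingales with values in uniformly convex spaces, *Israel J. Math.*, Vol. 20, pp. 326-350, 1975.

[11] Serfling, R. J., Moment inequalities for the maximum cumulative sum, *Ann. Math. Statist.*, Vol. 41, pp. 1227-1234, 1970.

[12] Shibata, R., Asymptotically efficient selection of the order of the model for estimating parameters of a linear process, *Ann. Statist.*, Vol. 8, pp. 147-164, 1980.

[13] Shibata, R., *Statistical Aspects of Model Selection*, IIASA Working Paper WP-89-077, Laxenburg, 1989.

[14] Takeuchi, K., Distribution of information statistics and a criterion of model fitting, *Suri-Kagaku*, Vol. 153, pp. 12-18 (in Japanese), 1976.

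[15] Tomczak-Jaegermann, N., The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$, *Studia Math.*, Vol. 50, pp. 163-182, 1974.
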